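# Why the Log-Determinant? Node-Wise Convexity Forces M-matrices and Log-Det Acyclicity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning directed acyclic graphs (DAGs) rely on a function of the adjacency matrix that vanishes exactly on DAGs. The DAGMA method uses a log-determinant (log-det) on M-matrices which, unlike the classical log-det barrier, is not convex. In this work, we ask how much convexity an acyclicity function can have, and which functions have it. The most that is possible on a block of entries is convexity in the weights entering, or leaving, a single node. The log-det attains this, and we prove a converse. Among all acyclicity functions $\sum_i f(\lambda_i(A))$ of a nonnegative matrix $A$, with $f$ merely continuous, the node-wise convex ones are exactly the mixtures of log-dets, up to counts of 2-cycles and 3-cycles. We further show that: (1) For every other trace series with rational coefficients, optimizing the parents of one node is NP-hard; (2) When weights are squared, node-wise convexity is still possible only on an M-matrix domain, and the single-node problem of NOTEARS is NP-hard; and (3) With no spectral assumption, the determinant gives the largest normalized node-wise convex acyclicity function. Finally, we use node-wise convexity to follow DAGMA's schedule without a learning rate.

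## 1 Introduction

Structural equation models (SEMs) describe each variable as a function of its parents in a DAG. Finding the DAG with the best score is NP-hard (Chickering, 1996). The usual scores are sums of one regression loss per node, so the nodes interact only through acyclicity.

Zheng et al. (2018) replaced this constraint by a smooth equation. For a weighted adjacency matrix $W\in\mathbb R^{d\times d}$, let $A=W\circ W$ be its entrywise square. Their NOTEARS method uses $h_{\rm expm}(A)=\operatorname{Tr}e^A-d$, and Yu et al. (2019) use $h_{\rm poly}(A)=\operatorname{Tr}(I+A/d)^d-d$. The DAGMA method of Bello et al. (2022) uses
$$h^s_{\rm ldet}(A)=-\log\det(I-A/s),$$
restricted to those $A$ for which $sI-A$ is a nonsingular M-matrix. Bello et al. support this choice by its sensitivity to long cycles, its gradients and its speed. These are differences of degree, and one can find functions with still larger gradients (Zhang et al., 2025).

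On positive definite matrices, the log-det barrier is valued because it is convex. This suggests a question: *what remains of that convexity on M-matrices, and could another acyclicity function have it too?*

**Contributions.** We show that the remaining convexity essentially determines the function.

1. In Section 3, we show that node-wise convexity is the most one can ask for, and we classify the spectral acyclicity functions that have it (Theorem 1). Analyticity, the log-det form and the M-matrix domain are all conclusions of the theorem.
2. In Section 3.2, we prove a dichotomy for nonnegative weights. For each trace series with rational coefficients, the single-node least-squares problem is either convex or NP-hard (Theorem 2).
3. For squared weights, we show that no spectral acyclicity function is node-wise convex on the whole space (Theorem 3). The single-node problem is NP-hard for $h_{\rm expm}$ and $h_{\rm poly}$ (Theorem 4), although it is convex for the log-det.
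4. We prove that the determinant is extremal among all node-wise convex acyclicity functions, in each fixed dimension (Theorem 5).
5. In Section 4, we show that the log-det is the only trace series that acts on each node as a ridge penalty, and we analyze exact node updates.

### 1.1 Related work

Wei et al. (2020) studied trace polynomials with positive coefficients. The closest work to ours is Zhang et al. (2025), who extend this family to power series and measure nonconvexity by the spectral radius of the Hessian. That measure ranks the exponential as less nonconvex than the log-det. We find the opposite at the level of a node, for a class of functions that contains theirs. Azizpour et al. (2026) tune the coefficients of a trace polynomial. Rey et al. (2024, 2026) apply the log-det directly to nonnegative weights. The first of these papers describes it as convex, and the second notes that it is not. Landscape results for particular population scores appear in Deng et al. (2023) and Rey et al. (2026). We know of no earlier converse that singles out the log-det, and no earlier complexity separation between it and $h_{\rm expm}$.

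The easy direction of our classification rests on a classical fact: a determinant is affine in each column. This fact underlies polyconvexity (Ball, 1977) and block updates for cyclic SEM likelihoods (Drton et al., 2019). Similar Schur complement updates drive the graphical lasso (Friedman et al., 2008). Our integral formula is of the type found by Löwner (1934), and Pascoe (2020) derived such a formula from a trace inequality for Hermitian matrices. Our proofs borrow invariant polytopes from Dmitriev and Dynkin (1946), and the idea of encoding many bits in one concave direction from Pardalos and Vavasis (1991).

## 2 Notation and background

**Notation.** We write $\lambda_i(A)$ for the eigenvalues of $A$ and $\rho(A)$ for its spectral radius. An entry $A_{ij}\ne0$ is an edge $i\to j$, so column $j$ holds the weights entering node $j$. All adjacency matrices have zero diagonal. The matrix $A[j\leftarrow a]$ is $A$ with the off-diagonal part of column $j$ replaced by $a$.

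For $s\in(0,\infty]$, let $D_s=\{z\in\mathbb C:|z|<s\}$ and
$$\mathbb A^s=\{A\ge0:\rho(A)<s\},\qquad \mathbb W^s=\{W:W\circ W\in\mathbb A^s\},$$
where matrices of every size are included. For finite $s$, these are the M-matrix domains of Bello et al. (2022). A score has the form $Q(W)=\sum_jq_j(w_j)$, where $w_j$ is column $j$. For least squares with covariance $\Sigma$, we have $q_j(w)=(e_j-w)^\top\Sigma(e_j-w)$.

**Definition 1.** An *acyclicity function* is a map $h:\mathbb A^s\to[0,\infty)$ that vanishes exactly on DAGs. It is *spectral* if $h(A)=\sum_if(\lambda_i(A))$ for a continuous $f:D_s\to\mathbb R$. It is a *trace series* if
$$h(A)=\sum_{k\ge2}\frac{\gamma_k}{k}\operatorname{Tr}A^k,\tag{1}$$
where the real power series $\sum\gamma_kz^k$ converges on $D_s$.

Every trace series is spectral. On a $k$-cycle whose weights have product $x$, the series (1) equals $\sum_{m\geq1}\gamma_{mk}x^m/m$. Hence every $\gamma_k$ is nonnegative, and infinitely many are positive. We have $\gamma_k=s^{-k}$ for $h^s_{\rm ldet}$ and $\gamma_k=1/(k-1)!$ for $h_{\rm expm}$. The function $\sum_i|\lambda_i(A)|^2$ is spectral but is not a trace series.

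**Definition 2.** A function $h$ on $\mathbb A^s$ or $\mathbb W^s$ is *node-wise convex* if $a\mapsto h(A[j\leftarrow a])$ is convex on its domain, for every admissible matrix $A$ and node $j$.

## 3 A characterization of the log-determinant via node-wise convexity

We first note that the blocks in Definition 2 cannot be enlarged.

**Proposition 1.** *If an acyclicity function is convex in a set of entries whenever the other entries are fixed, then that set lies in one column or in one row.*

Spectral functions are invariant under transposition, so it suffices to study columns. The next lemma shows that the domains in Definition 2 are convex and that the log-det is node-wise convex.

**Lemma 1.** *Let $A\in\mathbb A^s$, let $B$ be $A$ without row and column $j$, and put $p_a(t)=t^2A_{j,-j}(I-tB)^{-1}a$. Whenever $|t|\rho(B)<1$,*
$$\det(I-tA[j\leftarrow a])=\det(I-tB)\,(1-p_a(t)).\tag{2}$$
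*If $s<\infty$, write $p_a(1/s)=c^\top a$, where $c\ge0$. For $a\geq0$, we have $A[j\leftarrow a]\in\mathbb A^s$ if and only if $c^\top a<1$, and then*
$$h^s_{\rm ldet}(A[j\leftarrow a])=h^s_{\rm ldet}(B)-\log(1-c^\top a).\tag{3}$$

A closed walk of length two or three enters each node at most once. Thus $\operatorname{Tr}A^2$ and $\operatorname{Tr}A^3$ are affine in each column, and convexity cannot constrain their coefficients. We remove them from the log-det by setting
$$\phi_t(A)=\frac{-\log\det(I-tA)-\frac{t^2}2\operatorname{Tr}A^2-\frac{t^3}3\operatorname{Tr}A^3}{t^4}=\sum_{k\ge4}\frac{t^{k-4}}k\operatorname{Tr}A^k.$$
The series also defines $\phi_0$.

**Theorem 1 (Log-determinant representation).** *Let $h$ be a spectral acyclicity function on $\mathbb A^s$, with $s\in(0,\infty]$. The following are equivalent:*

*(i) $h$ is node-wise convex.*

*(ii) $h$ is a trace series, and the Hankel matrix $\Gamma_n=(\gamma_{k+l})_{k,l=2}^n$ is positive semidefinite for every $n$.*

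*(iii) There are real numbers $c_2,c_3$ and a finite positive measure $\nu$ such that*
$$h(A)=c_2\operatorname{Tr}A^2+c_3\operatorname{Tr}A^3+\int_{[-1/s,\,1/s]}\phi_t(A)\,d\nu(t).\tag{4}$$

*If these conditions hold, then $s<\infty$.*

In (4), the variable $t$ is the reciprocal of DAGMA's log-det parameter, now allowed either sign. Apart from reweighting the two shortest cycle lengths, averaging over this parameter is the only freedom available.

### 3.1 Properties of node-wise convex acyclicity functions

The main step toward Theorem 1 is that convexity forces analyticity.

**Lemma 2.** *Let $h$ be a spectral acyclicity function. If either $h$ or $W\mapsto h(W\circ W)$ is node-wise convex, then $h$ is a trace series.*

The reason is that a perturbation of size $\delta^3$ can split a triple eigenvalue into a triangle of radius $\delta$. Convex functions are locally Lipschitz, so $f$ must have an approximate mean value property on such triangles. The difficulty is to produce this splitting anywhere in $D_s$ using one column of a nonnegative matrix with zero diagonal. The next lemma does so.

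**Lemma 3.** *Let $g$ be a real monic polynomial of degree $n\ge2$ with all roots in $D_s$. There are a polynomial $\chi$ and an affine map $\pi\mapsto A(\pi)$, defined on real polynomials of degree at most $n-2$, such that:*

*(i) Only entries in the last column vary, and those that vary are positive at $\pi=0$.*

*(ii) For all small $\pi$, we have $A(\pi)\in\mathbb A^s$ and $\det(zI-A(\pi))=(g+\pi)(z)\,\chi(z)$.*

Theorem 1 is easy to apply to specific functions.

**Corollary 1.** *Let $h$ satisfy the conditions of Theorem 1. Then:*

*(i) $W\mapsto h(|W|)$ and $W\mapsto h(W\circ W)$ are convex in each column.*

*(ii) $\gamma_ks^k\le\gamma_4s^4$ for all $k\ge4$. Equality holds throughout only if $h$ is a multiple of $h^s_{\rm ldet}$, up to $\operatorname{Tr}A^2$ and $\operatorname{Tr}A^3$.*

*Moreover, $h_{\rm expm}$ and $\operatorname{Tr}(I-A/s)^{-m}-d$, for integers $m\geq1$, are not node-wise convex. The series $\sum_kk^{-\beta}\operatorname{Tr}A^k$ is node-wise convex on $\mathbb A^1$ if and only if $\beta\ge1$.*

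By item (ii), the log-det gives long cycles as much weight as node-wise convexity allows.

**Remark 1 (The role of asymmetry).** On symmetric matrices, $\operatorname{Tr}f(A)$ is convex for every convex $f$ (Davis, 1957), so convexity does not single out the log-det there. The rigidity in Theorem 1 comes from working with directed graphs.

### 3.2 Why the log-determinant and its domain are hard to replace

**Argument (i). Without node-wise convexity, one node is already NP-hard.** A small failure of convexity might seem harmless. In the worst case it is not.

**Theorem 2 (Dichotomy).** *Fix a trace series $h$ on $\mathbb A^s$ that has rational coefficients and is not of the form (4). The following problem is NP-hard. Given a rational DAG $A\ge0$, a node $j$, a rational $\Sigma\succ0$ and a rational $\tau$, decide whether some $a$ with $A[j\leftarrow a]\in\mathbb A^s$ satisfies*
$$(e_j-a)^\top\Sigma(e_j-a)+h(A[j\leftarrow a])\le\tau.$$
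*This holds even when $A$ is a directed path together with isolated nodes.*

When $h$ has the form (4), the same problem is convex.

**Argument (ii). Squaring the weights does not remove the need for M-matrices.** The Hadamard square adds curvature, and some functions outside (4) become node-wise convex. For example, differentiating (2) shows that $\operatorname{Tr}(I-A)^{-1}$ depends on a column through $p_a'(1)/(1-p_a(1))$. With $a=w\circ w$, this is a sum of squares over a positive concave function, and so it is convex. The added curvature has limits, however.

**Theorem 3.** *Let $h$ be a spectral acyclicity function on $\mathbb A^s$, and suppose that $W\mapsto h(W\circ W)$ is node-wise convex on $\mathbb W^s$. Then $s<\infty$, and $h$ is a trace series with*
$$\gamma_ks^k\le k^{400}\max_{2\le i\le4}\gamma_is^i\qquad\text{for all }k\ge2.$$

Thus the coefficients exceed those of $h^s_{\rm ldet}$ by at most a polynomial factor. We have not optimized the exponent. For the two standard functions defined on the whole space, the loss of convexity again makes the problem hard.

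**Theorem 4.** *Let $h$ be $h_{\rm expm}$ or $h_{\rm poly}$. Given a rational DAG $W$, a node $j$, a rational vector $y$ and a rational $\lambda>0$, it is NP-hard to compute*
$$\min_w\ \|w-y\|_2^2+\lambda\,h\big(W[j\leftarrow w]\circ W[j\leftarrow w]\big)$$
*to within $1/8$.*

Up to a constant, this score is the least-squares loss for uncorrelated regressors of unit variance. All of the hardness therefore comes from the acyclicity function.

**Argument (iii). The determinant is extremal without any spectral assumption.** Bello et al. (2022) show that $h_{\rm poly}\le h_{\rm expm}\le h^{1}_{\rm ldet}$. The next result makes a comparison with every node-wise convex function.

**Theorem 5.** *Fix $d$ and $s<\infty$. Among the node-wise convex functions on the $d\times d$ matrices in $\mathbb A^s$ that vanish on DAGs and are at most $1$, the pointwise largest is*
$$1-\det(I-A/s)=1-e^{-h^s_{\rm ldet}(A)}.$$

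## 4 Optimization

DAGMA minimizes $V_\mu(W)=Q(W)+\mu^{-1}h^s_{\rm ldet}(W\circ W)$ for a decreasing sequence of values $\mu$. By (3), the best weights for node $j$ solve the convex problem
$$\min_w\ \mu\,q_j(w)-\log\Big(1-\sum_ic_iw_i^2\Big).\tag{5}$$
Its optimality condition is that of a ridge regression with penalty $\kappa\sum_ic_iw_i^2$, where $\kappa=1/(1-\sum_ic_iw_i^2)$. Only this scalar is unknown in advance. No other trace series has this structure.

**Proposition 2.** *A trace series on $\mathbb A^s$ depends on each column through a single linear form, whenever the other columns are fixed, if and only if it is a positive multiple of $h^{s'}_{\rm ldet}$ for some finite $s'\ge s$.*

This suggests running DAGMA's schedule with exact node updates.

> **Algorithm 1 (Node-wise updates).** Input: $\mu>0$, $\alpha\in(0,1)$, $\varepsilon>0$ and a number of stages $T$.
> 1. Set $W=0$.
> 2. Repeat $T$ times:
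>    - While solving (5) for some node lowers $V_\mu$ by more than $\varepsilon$, make that update.
>    - Set $\mu\leftarrow\alpha\mu$.

**Proposition 3.** *Let each $q_j$ be nonnegative and convex with bounded sublevel sets, and put $C=Q(0)+d\varepsilon$. All iterates of Algorithm 1 lie in $\mathbb W^s$, and each stage makes at most $C/(\alpha\varepsilon)$ updates. Let $0<\tau^2\le s$. After a stage with $\mu C<(\tau^2/s)^d$, the edges with $|W_{ij}|\ge\tau$ form a DAG.*

The bound per stage does not depend on $\mu$ or $s$. An exponentially small $\mu$ is therefore reached with polynomially many updates.

### 4.1 Practical Considerations

1. With $N=(sI-W\circ W)^{-1}$, the weights in (5) are $c_i=N_{ji}/(sN_{jj})$. Changing a column is a rank-one update, so $N$ can be maintained in $O(d^2)$ operations.
2. An $\ell_1$ penalty can be included in $q_j$. Problem (5) then becomes an elastic net with one unknown scalar.

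## 5 Final Remarks

Our results concern one node at a time. They do not imply that DAGMA or Algorithm 1 finds a globally optimal DAG, and we report no experiments. The hardness results are worst-case statements. In particular, the instances in Theorem 4 use large weights and a small penalty coefficient.

Theorems 1 and 3 assume a spectral function with the same $f$ in every dimension. Some such assumption is needed: the total weight of all simple cycles is affine in each column on the whole orthant, although its top-degree part counts Hamiltonian cycles. For squared weights we give necessary conditions and sufficient conditions, and an exact classification remains open.

# Supplementary Material

## A Detailed Proofs

The lemmas are proved in A.6–A.8, independently of the theorems.

We use one formula throughout. For a trace series, let $\Lambda(\sum_kc_kt^k)=\sum_k\gamma_kc_k$. As power series, $-\log\det(I-tA)=\sum_kt^k\operatorname{Tr}A^k/k$. If the matrix $B$ in Lemma 1 is a DAG, then $\det(I-tB)=1$ and $p_a$ is a polynomial. Hence
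$$h(A[j\leftarrow a])=\sum_{m\ge1}\frac1m\Lambda(p_a^m),\tag{6}$$
and all terms are nonnegative.

By the *$n$-path* we mean $1\to2\to\cdots\to n$ with unit weights and $j=1$. Here $p_a(t)=\sum_{k=2}^na_kt^k$. With $\gamma=(\gamma_2,\dots,\gamma_n)$, formula (6) becomes
$$H_n(a)=\gamma^\top a+\tfrac12a^\top\Gamma_na+E(a).\tag{7}$$
The remainder $E$ is a power series with nonnegative coefficients and no terms of degree below three. It converges near $0$.

### A.1 Proof of Theorem 1

**(i) ⇒ (ii).** By Lemma 2, $h$ is a trace series. The Hessian of $H_n$ is positive semidefinite at all small $a>0$. Letting $a\to0$ gives $\Gamma_n\succeq0$.

**(ii) ⇒ (iii).** Hamburger's theorem states that if all matrices $(m_{k+l})_{k,l=0}^n$ are positive semidefinite, then $m_k=\int t^kd\nu$ for a positive measure $\nu$ on $\mathbb R$ (Schmüdgen, 2017, Chapter 3). With $m_k=\gamma_{k+4}$, we obtain
$$\gamma_k=\int t^{k-4}\,d\nu(t),\qquad k\ge4.\tag{8}$$
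If $\nu(|t|\ge r)>0$, the even moments give $\limsup_k\gamma_k^{1/k}\ge r$. Since $\sum\gamma_kz^k$ converges on $D_s$, the measure is supported on $[-1/s,1/s]$. Now substitute (8) into (1). The bound $|\operatorname{Tr}A^k|\le d\rho(A)^k$ justifies exchanging sum and integral, which gives (4).

**(iii) ⇒ (i).** For $|t|\le1/s$, the function $\det(I-tA)$ is positive on $\mathbb A^s$ and affine in each column. So $\phi_t$ is node-wise convex for $t\ne0$. The same holds for $\phi_0$, by letting $t\to0$ on any given segment. The other two terms of (4) are affine in each column.

Finally, if $s=\infty$, then (4) involves only the traces of $A^2$, $A^3$ and $A^4$. It vanishes on a 5-cycle, contrary to Definition 1. ∎

### A.2 Proof of Theorem 2

By Theorem 1, there are $n$ and a rational vector $\xi$ with $\xi^\top\Gamma\xi=-2\kappa<0$, where $\Gamma=\Gamma_n$. These depend only on $h$. We reduce from Subset Sum: given positive integers $c_1,\dots,c_m,T$, decide whether $c^\top x=T$ for some $x\in\{0,1\}^m$. Put $\varepsilon=1/(4\sum_kc_k)$.

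**Step 1: a polyhedron.** Take nonnegative variables $v=(a,x,\bar x,y,\bar y)$, with $a\in\mathbb R^{n-1}$ and the other four blocks in $\mathbb R^m$. Define
$$u_k=\sum_{i\le k}4^ix_i,\qquad z=\sum_k(2\cdot4^ky_k+16^kx_k),\qquad a_0=4^{m+1}\|\xi\|_\infty\mathbf 1.$$
Let $\mathcal P$ be the set of $v\ge0$ that satisfy
$$x_k+\bar x_k=1,\qquad \bar y_k=y_k-u_{k-1}+\tfrac{4^k}3\bar x_k,\qquad a=a_0+u_m\xi.\tag{9}$$
On $\mathcal P$ we have $y_k=\bar x_ky_k+x_k\bar y_k+x_ku_{k-1}-\frac{4^k}3x_k\bar x_k$. Also, $u_m^2=\sum_k(2\cdot4^kx_ku_{k-1}+16^kx_k^2)$. Therefore
$$z-u_m^2=\sum_k\Big[2\cdot4^k(\bar x_ky_k+x_k\bar y_k)+\tfrac{16^k}3x_k\bar x_k\Big].\tag{10}$$
Define
$$\psi(v)=\tfrac1\kappa\big(\tfrac12a^\top\Gamma a-\tfrac12a_0^\top\Gamma a_0-u_ma_0^\top\Gamma\xi\big)+z+(c^\top x-T)^2.$$
On $\mathcal P$, this equals $z-u_m^2+(c^\top x-T)^2$.

Suppose that $x$ solves the instance. Set $y_k=x_ku_{k-1}$ and determine the other variables by (9). Since $u_{k-1}\le4^k/3$ and $u_m\le 4^{m+1}$, this gives a point of $\mathcal P$. It has norm $2^{O(m)}$, and $\psi=0$ there. We call it a *witness*.

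If there is no solution, then $\psi\ge\varepsilon$ on $\mathcal P$. Indeed, if every $x_k$ is within $2\varepsilon$ of $\{0,1\}$, then $|c^\top x-T|\ge1/2$. Otherwise some $x_k\bar x_k\ge\varepsilon$, and (10) applies.

**Step 2: removing the equations.** For $v\ge0$, let $\sigma(v)$ be the Euclidean norm of the residuals in (9). Set
$$x_k'=\min(x_k,1),\qquad \bar x_k'=1-x_k',\qquad y_k'=\max\big(y_k,\ u_{k-1}'-\tfrac{4^k}3\bar x_k'\big),$$
where $u'$ is computed from $x'$, and determine $\bar y'$ and $a'$ by (9). Then $v'\in\mathcal P$ and $\|v-v'\|\le2^{O(m)}\sigma(v)$.

The gradient of the quadratic $\psi$ depends only on $(a,x)$, which is bounded on $\mathcal P$. We can therefore compute an integer $D$ of polynomial bit length with $\psi(v)\ge\psi(v')-D(\sigma+\sigma^2)$. Put
$$\Psi(v)=\psi(v)+(D+D^2/\varepsilon)\,\sigma(v)^2+\eta\|v\|^2.$$
Here $\eta>0$ is chosen from the bound on witnesses so that $\eta\|v\|^2\le\varepsilon/4$ at each of them. Then $\Psi\le\varepsilon/4$ at a witness. Since $D^2\sigma^2/\varepsilon-D\sigma\ge-\varepsilon/4$, we have $\Psi\ge3\varepsilon/4$ on the whole orthant when there is no solution.

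**Step 3: the instance.** The function $R(v)=\Psi(v)-a^\top\Gamma a/(2\kappa)$ is a strictly convex quadratic. Take the $n$-path together with $4m$ isolated nodes. Write the column of node 1 as $\delta v$, where $\delta a$ holds the edges from the path. The other edges lie on no cycle, so $h=H_n(\delta a)$.

Define the score by $q(\delta v)=\kappa\delta^2R(v)-\delta\gamma^\top a$. By (7),
$$q+h=\kappa\delta^2\Psi(v)+E(\delta a).$$
We have $E\ge0$ on the domain and $E(a)=O(\|a\|^3)$ near $0$. So a rational $\delta>0$ of polynomial bit length places every witness in the domain, with $E(\delta a)\le\kappa\delta^2\varepsilon/4$. Then $q+h\le\kappa\delta^2\varepsilon/2$ is attainable if and only if the instance has a solution.

Finally, write $q(w)=(w-w_0)^\top M(w-w_0)+\text{const}$ with $M\succ0$. Up to a known constant, this is the least-squares loss of node 1 for
$$\Sigma=\begin{pmatrix}1+w_0^\top Mw_0&w_0^\top M\\Mw_0&M\end{pmatrix}\succ0.\qquad∎$$

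### A.3 Proof of Theorem 3

By Lemma 2, $h$ is a trace series. Fix $0<r<s$. The sequence $\gamma_kr^kk^{-400}$ tends to zero, so it attains a positive maximum at some index $N$. We claim that $N\le4$.

Suppose that $N\ge5$. Put $\tilde r=re^{-400/N}$ and $b_k=\gamma_k\tilde r^k/(\gamma_N\tilde r^N)$. By the choice of $N$,
$$b_k\le\big(\tfrac kNe^{1-k/N}\big)^{400}.$$
Hence $b_k\le1$ for all $k$, and $b_k\le10^{-3}$ when $k\le3N/4$ or $k\ge6N/5$.

Let $k_1=\lceil N/4\rceil$ and $k_2=N-k_1$. Then $2\le k_1\le2N/5$ and $3N/5\le k_2\le3N/4$. On the $N$-path, set $w_{k_1}=x\tilde r^{k_1/2}$ and $w_{k_2}=y\tilde r^{k_2/2}$, and set the other weights entering node 1 to zero. Then
$$p_{w\circ w}(t)=x^2(\tilde rt)^{k_1}+y^2(\tilde rt)^{k_2}.$$
By Lemma 1, the matrix lies in $\mathbb W^{\tilde r}\subset\mathbb W^s$ when $x^2+y^2<1$.

Let $F(x,y)$ be the value of $h$ divided by $\gamma_N\tilde r^N$. For $x^2,y^2\le1/2$ within this disc, formula (6) gives
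$$F(x,y)\ge x^2y^2,\qquad F(x,0)\le10^{-3}x^2+x^4,\qquad F(0,y)\le10^{-3}\log2.$$
The last bound holds because no multiple of $k_2$ lies strictly between $3N/4$ and $6N/5$. Take $x^2=1/32$ and $y^2=1/2$. Convexity requires
$$\tfrac2{1024}\le2F(x/2,y/2)\le F(x,0)+F(0,y)\le\tfrac1{1024}+10^{-3}\big(\tfrac1{32}+\log2\big).$$
This is false, because the last term is below $0.00073<1/1024$. The claim follows.

Thus $\gamma_kr^k\le k^{400}\max_{2\le i\le4}\gamma_ir^i$ for every $r<s$. If $s=\infty$, letting $r\to\infty$ gives $\gamma_k=0$ for all $k\ge5$, which is impossible. So $s<\infty$, and letting $r\to s$ completes the proof. ∎

### A.4 Proof of Theorem 4

We reduce from Vertex Cover. Let the graph have $n$ vertices, edges numbered $1,\dots,m$, no isolated vertices, and minimum cover size $c$. For a positive integer $\kappa$ chosen below, put
$$\Delta=8m\kappa,\qquad N=8m\Delta,\qquad d=2N.$$

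**Step 1: the coefficients peak at $N$.** For $h_{\rm expm}$, take $r=N$, so that $r\gamma_{k+1}/\gamma_k=N/k$. In dimension $d$, the function $h_{\rm poly}$ has the form (1) with $\gamma_k=k\binom dkd^{-k}$, so (6) applies to it too. For this function take $r=2N$, so that $r\gamma_{k+1}/\gamma_k=(2N-k)/k$ for $k\le d$.

In both cases, $b_k=\gamma_kr^k/(\gamma_Nr^N)$ satisfies $b_k\le\frac kNb_{k+1}$ for $k<N$, and $b_{k+1}\le\frac Nkb_k$ for $k\ge N$. Both $1-i/N$ and $(1+i/N)^{-1}$ are at most $e^{-i/(2N)}$ for $0\le i\le N$. Hence
$$b_k\le e^{-\Delta(\Delta-1)/(4N)}\le e^{-\kappa/8}\qquad\text{when }|k-N|\ge\Delta.\tag{11}$$

**Step 2: the DAG.** Take the $N$-path, add a node $o_i$ for each vertex $i$, and pad with isolated nodes to size $d$. Give the two ends of edge $e$ the lengths $N/2+e\Delta$ and $N/2-e\Delta$. These $2m$ lengths are distinct multiples of the even number $\Delta$, and they lie in $[3N/8,5N/8]$.

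For an end at vertex $i$ with length $k$, add an edge from path node $k-1$ to $o_i$ with the rational weight $r^{k/2}/(2m)$. Let $j=1$, and let $y$ be the indicator of the nodes $o_i$.

The penalty is nondecreasing in each $|w_l|$. So a minimizer can be taken to vanish outside the nodes $o_i$, with $x_i=w_{o_i}\in[0,1]$. With $\theta=1/(4m^2)$, we then have
$$p(t)=\theta\sum_{\text{ends }(i,k)}x_i^2(rt)^k,\qquad p(1/r)\le\tfrac12.$$

Every degree in $-\log(1-p)$ is a multiple of $\Delta$, as is $N$. One length is less than $N$, and any three sum to more than $N$. Two lengths sum to $N$ exactly when they are the two ends of one edge. By (6) and (11),
$$0\le\frac h{\theta^2\gamma_Nr^N}-\sum_{\text{edges }\{i,i'\}}x_i^2x_{i'}^2\le\theta^{-2}e^{-\kappa/8}\log 2.$$

**Step 3: the optimal value.** Put $K=2n(8n)^4$. Choose $\kappa=O(\log (m+1))$ with $K\theta^{-2}e^{-\kappa/8}\le1/4$, and set $\lambda=K/(\theta^2\gamma_Nr^N)$. All data have polynomial bit length.

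The indicator of the complement of a minimum cover has objective value at most $c+1/4$. At a minimizer, each edge therefore satisfies $Kx_i^2x_{i'}^2\le2n$. So the vertices with $x_i\le1/(8n)$ form a cover, and the value is at least $c(1-1/(8n))^2\ge c-1/4$. An estimate to within $1/8$ determines $c$. ∎

### A.5 Proof of Theorem 5

The function $1-\det(I-A/s)$ is affine in each column, vanishes on DAGs, and is at most 1. Let $h$ be any function in the class. We use the probabilistic form of the matrix-tree theorem.

Fix $r$ with $\rho(A)<r<s$, and put $u^\top=\mathbf 1^\top(I-A/r)^{-1}$. Then $u>0$ and $u^\top A\le ru^\top$. Form a random matrix $\hat A$ with independent columns. Column $j$ equals $(ru_j/u_i)e_i$ with probability $u_iA_{ij}/(ru_j)$, and equals zero with the remaining probability. Thus $\mathbb E\hat A=A$.

Any matrix $M$ whose $j$-th column is taken from $A$ or from $\hat A$, for each $j$, satisfies $u^\top M\le ru^\top$. So $\rho(M)\le r$ and $M\in\mathbb A^s$. Applying Jensen's inequality to one column at a time gives
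$$h(A)\le\mathbb Eh(\hat A)\le\mathbb P(\hat A\text{ has a cycle}).$$

A $k$-cycle of $\hat A$ has weight product $r^k$, which forces $\rho(\hat A)=r$. Hence $\det(I-\hat A/r)$ is 0 if $\hat A$ has a cycle, and it is 1 otherwise. Since the columns are independent, its expectation is $\det(I-A/r)$. Therefore $h(A)\le1-\det(I-A/r)$, and we let $r\to s$. ∎

### A.6 Proof of Lemma 1

Equation (2) is the Schur complement formula. Let $s<\infty$. Since $\rho(B)\le\rho(A)<s$, the function $p_a$ is a power series with nonnegative coefficients on $[0,1/s]$, and $\det(I-tB)>0$ there.

By the Perron–Frobenius theorem, $\rho(A[j\leftarrow a])<s$ if and only if the left side of (2) has no zero in $[0,1/s]$. This is equivalent to $p_a(1/s)<1$. Taking logarithms at $t=1/s$ gives (3). ∎

### A.7 Proof of Lemma 2

Spectra of real matrices are closed under conjugation, so we may symmetrize $f$ and assume that $f(\bar z)=f(z)$. Also $f(0)=0$, because $h(0)=0$.

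Take $g$ and $A(\pi)$ as in Lemma 3. The function $h$ is convex either in the varying entries or in their square roots. These entries are positive, so in both cases $h(A(\pi))$ is Lipschitz near $\pi=0$. It follows that the sum of $f$ over the roots of $g+\pi$, counted with multiplicity, is Lipschitz near $\pi=0$.

Fix $z_0\in D_s$. For small $\delta\in\mathbb C$, consider the real polynomial
$$g_\delta(z)=\big((z-z_0)^3-\delta^3\big)\big((z-\bar z_0)^3-\bar\delta^3\big).$$
The difference $g_\delta-g_0$ has degree at most three and coefficients of size $O(|\delta|^3)$. With $\omega=e^{2\pi i/3}$, we obtain
$$f(z_0+\delta)+f(z_0+\omega\delta)+f(z_0+\omega^2\delta)-3f(z_0)=O(|\delta|^3).$$
Averaging over $|\delta|=r$ shows that the mean of $f$ on the circle of radius $r$ about $z_0$ is $f(z_0)+O(r^3)$.

A classical argument of Blaschke now shows that $f$ is harmonic. On a closed disc in $D_s$, let $u$ be the harmonic function with the same boundary values as $f$. For $\varepsilon>0$, consider either of the functions $\pm(f-u)+\varepsilon|z|^2$. Its mean on a small circle exceeds its value at the center by $\varepsilon r^2+O(r^3)>0$. So it has no interior maximum, and letting $\varepsilon\to0$ gives $f=u$.

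Thus $f(z)=\operatorname{Re}\sum_{k\ge1}\gamma_kz^k/k$ on $D_s$. The symmetry of $f$ makes the coefficients real. Summing over the eigenvalues and using $\operatorname{Tr}A=0$ gives (1). ∎

### A.8 Proof of Lemma 3

Identify $\pi$ with its coefficient vector in $\mathbb R^n$, whose last coordinate is zero. Let $G$ be the companion matrix of $g$, with the negated coefficients in its last column. Then $G-\pi e_n^\top$ is the companion matrix of $g+\pi$.

**Step 1: an invariant polytope.** Choose $r$ with $\rho(G)<r<s$, and a norm on $\mathbb R^n$ in which $\|G\|<r$. Let $U$ be its unit ball, and pick $\theta$ with $\|G\|/r<\theta<1$. Rescale the norm so that $\max_{x\in\theta U}x_n=1$.

Take a polytope inside $U$ whose interior contains $\theta U$, and intersect it with $\{x_n\le1\}$. The resulting polytope $K$ has a facet in the hyperplane $x_n=1$. Since $\theta U\subset K\subset U$, the map $G/r$ sends $K$ into its interior.

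**Step 2: a nonnegative matrix.** List each vertex of $K$ twice, as $v_1,\dots,v_m$. Let $V$ be the $(n+1)\times m$ matrix with columns $(v_i;1)$. It has full row rank.

Each $Gv_i/r$ is an interior point of $K$. It is therefore a convex combination, with strictly positive weights, of the points $v_k$ with $k\ne i$. This gives a matrix $P$ with zero diagonal, positive off-diagonal entries and column sums $r$, such that
$$VP=\begin{pmatrix}G&0\\0&r\end{pmatrix}V.$$
In particular, $\rho(P)=r$ and $\ker V$ is invariant under $P$.

**Step 3: a rank-one perturbation.** Put $b=V^\top(-e_n;1)\ge0$ and $S=\{i:b_i=0\}$. The set $S$ indexes the vertices of the facet. The corresponding columns of $V$ therefore span the orthogonal complement of $(-e_n;1)$, which contains $(\pi;0)$.

Choose a linear map $\pi\mapsto u(\pi)\in\mathbb R^m$ such that $u(\pi)$ is supported on $S$ and $Vu(\pi)=(\pi;0)$. Then
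$$V\big(P+u(\pi)b^\top\big)=\begin{pmatrix}G-\pi e_n^\top&\pi\\0&r\end{pmatrix}V.$$
On $\ker V$, the matrix $P+u(\pi)b^\top$ agrees with $P$. Its characteristic polynomial is thus $(g+\pi)(z)\,(z-r)\,\chi_0(z)$, where $\chi_0$ is the characteristic polynomial of $P$ on $\ker V$.

**Step 4: moving the perturbation into one column.** Let $\mathbf 1_S$ be the indicator of $S$. For small $\eta>0$, the matrix $P_0=P-\eta\mathbf 1_Sb^\top$ is nonnegative and has zero diagonal. Put $a(\pi)=\eta\mathbf 1_S+u(\pi)$. Since $b^\top a(\pi)=0$, we may define
$$A(\pi)=\begin{pmatrix}I\\b^\top\end{pmatrix}\begin{pmatrix}P_0&a(\pi)\end{pmatrix}=\begin{pmatrix}P_0&a(\pi)\\b^\top P_0&0\end{pmatrix}.$$
This matrix satisfies (i), has zero diagonal, and is nonnegative for small $\pi$.

The product of the two factors in the opposite order is $P+u(\pi)b^\top$. So the identity in (ii) holds with $\chi(z)=z(z-r)\chi_0(z)$. For small $\pi$, all roots have modulus at most $r<s$. ∎

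### A.9 Proof of Proposition 1

Suppose that the set contains edges $i\to j$ and $k\to l$ with $i\ne k$ and $j\ne l$. These edges lie on a common simple cycle of length two, three or four. Give that cycle small equal weights.

Deleting one of the two edges and doubling the other yields a DAG, in either of the two ways. The midpoint of these two DAGs is the cycle, which contradicts convexity. So any two entries of the set share a row or a column. Such a set lies in a single row or a single column. ∎

### A.10 Proof of Proposition 2

The log-det has the property by (3). Conversely, take $n$ large enough that $\gamma\ne0$ in (7). If $H_n$ depends only on $c^\top a$, then its gradient and Hessian at $0$ annihilate $c^\perp$. Hence $\Gamma_n=\kappa\gamma\gamma^\top$ for some $\kappa$.

The number $\kappa$ does not depend on $n$. It is positive, because some $\gamma_k$ with $k\ge4$ is positive. Thus $g_k=\kappa\gamma_k$ satisfies $g_{k+l}=g_kg_l$ for all $k,l\ge2$. Then $g_k^l=g_{kl}=g_l^k$, so $g_k^{1/k}$ is a positive constant $1/s'$. Convergence on $D_s$ gives $s'\ge s$. ∎

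### A.11 Proof of Proposition 3

Problem (5) has a minimizer, and by Lemma 1 it keeps $W$ in $\mathbb W^s$. Write $h=h^s_{\rm ldet}$ and $A=W\circ W$. At the end of a stage, setting column $j$ to zero lowers $V_\mu$ by at most $\varepsilon$. That is,
$$q_j(w_j)+\mu^{-1}\big(h(A)-h(A[j\leftarrow0])\big)\le q_j(0)+\varepsilon.$$
The difference in parentheses is the contribution to (1) of the closed walks through $j$. These differences sum to at least $h(A)$, so $V_\mu\le C$.

Each stage therefore starts with $V_\mu\le C/\alpha$. Since $V_\mu\ge0$, it makes at most $C/(\alpha\varepsilon)$ updates. It ends with $h(A)\le\mu C$. A simple cycle whose weights all have magnitude at least $\tau$ would contribute at least $(\tau^2/s)^d$ to $h(A)$, which proves the last claim. ∎

### A.12 Proof of Corollary 1

Since $\gamma_k\ge0$, the function $h$ is nondecreasing in each entry. Composing it with convex entrywise maps gives (i). The inequality in (ii) follows from (8), and equality at $k=5$ forces $\nu$ to be a point mass at $1/s$.

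Positive semidefiniteness of $\Gamma_3$ requires $\gamma_4\gamma_6\ge\gamma_5^2$, which fails for every strictly log-concave sequence. This covers $h_{\rm expm}$, where $\gamma_k=1/(k-1)!$. It covers the inverse powers, where $\gamma_k$ is proportional to $s^{-k}k(k+1)\cdots(k+m-1)$. It also covers $\gamma_k=k^{1-\beta}$ for $\beta<1$.

The case $\beta=1$ is the log-det. For $\beta>1$, the coefficient $k^{1-\beta}$ is proportional to $\int_0^\infty e^{-kx}x^{\beta-2}dx$. Every $\Gamma_n$ is then a Gram matrix, and Theorem 1 applies. ∎
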